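# Exact Universal Codes for Co-Trees from Their Compressed Description

Claude

*Autonomous unpublished manuscript*

***Abstract*—Petersen and Topsøe showed that the universal code for the monotone distributions on a co-tree with $n$ nodes can be found exactly in polynomial time. Isotone regression reduces the cost to $O(n\log n)$. We show that $n$ can be replaced by the size $m$ of a description in which repeated branches are written once. If every node has at most $\Delta$ immediate predecessors, then $O(m\log m\log(m\Delta))$ unit-cost real operations determine the minimax redundancy and a complete description of the code, although $n$ may be exponential in $m$. A finite-precision version works with short numbers. For any co-tree whose branch sizes are available, the ratio of two universal probabilities can be found at a cost nearly linear in $\Delta$ times the height. A reduction from counting closed walks indicates why $\Delta$ enters the first bound.**

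***Index terms*—Universal code, universal predictor, co-tree, isotone regression, compressed trees.**

## I. INTRODUCTION

A *co-tree* is here a finite ordered set $\Lambda$ with a greatest node, the *top*, in which every other node $a$ has exactly one immediate successor $a^+$. (The case of several maximal nodes reduces to this one [1].) We write $a^-$ for the set of immediate predecessors of $a$, and put $a^\downarrow=\{b:b\le a\}$ and $N(a)=|a^\downarrow|$. Throughout, $n=|\Lambda|\ge2$, $h$ is the largest number of nodes in a chain, and

$$\Delta=\max_a|a^-|,\qquad \ell=\ln(1+3h\Delta).$$

The *order model* $\mathcal P$ consists of the distributions $P$ with $P(a)\ge P(b)$ whenever $a\le b$. Its *minimax redundancy* is

$$R_{\min}=\min_Q\max_{P\in\mathcal P}D(P\|Q),$$

where $D$ is Kullback–Leibler divergence in natural units. The unique minimizer $P^*$ is the *universal predictor*, and $\kappa^*=-\ln P^*$ is the *universal code*. The model is a simplex whose vertices are the uniform distributions $U_a$ on the sets $a^\downarrow$. A node $a$ is *active* if $U_a$ has positive weight in $P^*$. Optimality is recognized as follows.

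**Proposition 1.1 (Kuhn–Tucker criterion [1, Prop. 1.2]):** Let $Q=\sum w_aU_a$ be a convex combination. If $D(U_a\|Q)\le R$ for all $a$, with equality when $w_a>0$, then $Q=P^*$ and $R=R_{\min}$.

Ryabko [3] found $P^*$ for chains. Petersen and Topsøe [1, Thm. 6.1] treated all co-trees with at most $6n^3$ operations. A connection with isotone regression is indicated in the journal version of [1] and established by Topsøe [2]. With the tree algorithm of Pardalos and Xue [4] it gives $O(n\log n)$, the best published bound known to us.

For one class, far less than $n$ is known to suffice. If all nodes of a level have equally many immediate predecessors (*uniform branching*), the cost is $O(h)$ [1, Thm. 7.1]. This leaves out even the Fibonacci co-trees, each formed by placing a top over the two preceding ones. They have equally short descriptions, yet the general algorithms need a number of steps exponential in $h$.

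To cover all such repetition we use the standard representation by acyclic graphs, cf. [5]. A *scheme* is a finite acyclic directed multigraph whose vertices, the *types*, are all reachable from a root type $\rho$. Each arc $e$ has a positive integer *multiplicity* $k_e$. The co-tree $\Lambda_v$ consists of a top of type $v$, placed over $k_e$ copies of $\Lambda_u$ for each arc $e:v\to u$. The scheme describes $\Lambda=\Lambda_\rho$. We let $r$ be the number of types and $m$, the *size*, be the number of types and arcs. Thus $h\le r\le m$. Every co-tree has a scheme with $m<2n$, while $m=O(\log n)$ for the Fibonacci co-trees.

As in [1], arithmetic operations and comparisons of real numbers have unit cost. We also charge one unit for a logarithm, an exponential or a memory access.

Our main result, Theorem 5.1, determines the universal objects from any scheme with

$$O(m\log m+r\ell\log r)\subseteq O(m\log m\,\log(m\Delta))\tag{1}$$

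operations. For multiplicities polynomial in $m$ this is $O(m\log^2m)$, within logarithmic factors of the cost of reading the input. Theorem 6.1 shows that $L$ binary digits can be obtained with numbers of $O(L+\log(m\Delta))$ bits. Theorem 7.1 requires no repetition: if the sizes $N(b)$ are available, a single value $\kappa^*(a)-R_{\min}$ costs $O(h\Delta\ell^4)$ operations.

At the two extremes, uniform branching and $m$ comparable to $n$, the earlier bounds for the whole code remain smaller than (1) by logarithmic factors. Since $n$ is computed from the scheme in $O(m)$ operations, the better method can always be selected.

Several tools are borrowed. These are heavy paths in acyclic graphs [6], search trees for piecewise linear functions in isotone regression [7], persistence by path copying [8], and reverse evaluation of a linear computation [9]. The new ingredients are an entropy bound on the number of nodes that can be pooled (Lemma 3.1) and an averaging inequality that survives the sharing of branches (Lemma 4.1).

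## II. RELATIVIZATION AND BRACKETS

This section puts known material [1], [2], [4] in the form we need. Define

$$g(a)=N(a)\ln N(a)-\sum_{b\in a^-}N(b)\ln N(b)\ \ge0 .$$

A *cap* of $a$ is a set $S\subseteq a^\downarrow$ which contains $a$ and, with any node $b$, the whole interval $[b,a]$. Write $g(S)=\sum_{b\in S}g(b)$. With maxima taken over the caps of $a$, put

$$\beta(a)=\max_S\frac{g(S)}{|S|},\qquad F_a(\lambda)=\max_S\bigl(g(S)-\lambda|S|\bigr).$$

We call $\beta(a)$ the *bracket* of $a$; it is the maximal bracket of [1]. The function $F_a$ is strictly decreasing and vanishes at $\beta(a)$. For $b\le a$, let

$$\varphi_a(b)=\min_{b\le c\le a}\beta(c),\qquad C(a,\lambda)=\{b\le a:\varphi_a(b)>\lambda\}.$$

The set $C(a,\lambda)$ is empty or a cap of $a$. We write $x_+=\max(x,0)$.

**Lemma 2.1:** For every real $\lambda$,

$$F_a(\lambda)_+=\sum_{b\le a}(\varphi_a(b)-\lambda)_+=\sum_{b\in C(a,\lambda)}(g(b)-\lambda).\tag{2}$$

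This remains true if $g$ is replaced by any real function on the nodes.

*Proof:* A cap of $a$ consists of $a$ and, for each $c\in a^-$, either nothing or a cap of $c$. Hence

$$F_a(\lambda)=g(a)-\lambda+\sum_{c\in a^-}F_c(\lambda)_+.\tag{3}$$

For $\lambda\ge\beta(a)$, all three expressions in (2) vanish. Let $\lambda<\beta=\beta(a)$. Iterating (3) gives the last expression. By (3) and induction,

$$F_a(\lambda)-F_a(\beta)=\beta-\lambda+\sum_{c\in a^-}\sum_{b\le c}\bigl[(\varphi_c(b)-\lambda)_+-(\varphi_c(b)-\beta)_+\bigr].$$

Each summand equals $(\varphi_a(b)-\lambda)_+$, which gives the middle expression. ∎

**Proposition 2.1:** Let $\varphi=\varphi_{\rm top}$ and $Z=\sum_be^{-\varphi(b)}$. Then $R_{\min}=\ln Z$ and $\kappa^*=\varphi+\ln Z$. A node $a$ is active exactly when it is the top or $\varphi(a)<\varphi(a^+)$.

*Proof:* The distribution $Q=e^{-\varphi}/Z$ equals $\sum w_aU_a$ with $w_a=N(a)(Q(a)-Q(a^+))\ge0$, where $Q({\rm top}^+)=0$. Since $g\ge0$, (2) at $\lambda=0$ gives $\sum_{b\le a}\varphi_a(b)=N(a)\ln N(a)$. On $a^\downarrow$ we have $\varphi\le\varphi_a$, with equality if $w_a>0$. Thus $D(U_a\|Q)\le\ln Z$, with equality if $w_a>0$. Apply Proposition 1.1. ∎

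So $\varphi$ is the *relativized universal code* of [1]. Let $\nu_a$ be the multiset of values of $\varphi_a$, and let $\nu_a^-$ be the multiset sum of the $\nu_c$, $c\in a^-$. By (2) and (3), $\beta(a)$ is the zero of

$$g(a)-\lambda+\sum_{x\in\nu_a^-}(x-\lambda)_+.\tag{4}$$

Moreover, $\nu_a$ arises from $\nu_a^-$ by lowering all values above $\beta(a)$ to $\beta(a)$ and adjoining one more copy of $\beta(a)$.

With mergeable heaps of weighted values, this recursion inserts one entry per node and removes each entry at most once. It therefore finds all brackets of an explicit co-tree, for arbitrary data in place of $g$, in $O(n\log n)$ operations. This is the method of [4].

All these objects depend only on the type of $a$, so we may write $N_v,g_v,\beta_v,\nu_v$ and $C(v,\lambda)$. For $Z_v=\sum_{x\in\nu_v}e^{-x}$ we obtain

$$Z_v=d_v+\sum_{e:v\to u}k_eZ_u,\qquad d_v=e^{-\beta_v}+\sum_{x\in\nu_v^-}(e^{-\beta_v}-e^{-x})_+.\tag{5}$$

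On a scheme the heap analysis fails, since a shared entry can be removed again by every type that inherits it. Merging complete lists of values gives only $O(rm)$. We shall identify in advance a small part of each list which suffices.

## III. BRACKETS AND ENTROPY

A cap $S$ of $a$ partitions $a^\downarrow$ into the singletons of $S$ and the sets $t^\downarrow$ with $t$ maximal in $a^\downarrow\setminus S$. If the parts have sizes $n_i$, telescoping gives

$$g(S)=\sum_in_i\ln\frac{N(a)}{n_i}.\tag{6}$$

This is $N(a)$ times the entropy of the partition. Every part other than $\{a\}$ is headed by an immediate predecessor of a node of $S$. There are thus at most $1+\Delta|S|$ parts, and

$$g(S)\le N(a)\ln(1+\Delta|S|).\tag{7}$$

**Lemma 3.1 (entropy bound):** Let $\lambda>0$ and $t=N(a)/\lambda$. A cap $S$ of $a$ with $g(S)\ge\lambda|S|$ satisfies

$$|S|\le2t\ln(1+t\Delta).$$

In particular, this bound holds for $C(a,\lambda)$.

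*Proof:* Put $s=|S|$. By (7), $s\le t\ln(1+s\Delta)\le t\sqrt{s\Delta}$, so $s\le t^2\Delta$. Substitution gives $s\le t\ln(1+t^2\Delta^2)\le2t\ln(1+t\Delta)$. The last assertion follows from (2). ∎

For each non-minimal $a$, choose a *main predecessor* $a'\in a^-$ with $N(a')\ge\frac12\max_{b\in a^-}N(b)$. The factor $\frac12$ leaves room for rounding in Section VI. The other members of $a^-$ are *side predecessors*. The *main chain* $a,a',a'',\dots$ ends at a minimal node. Let $\alpha(a)$ be the largest mean of $g$ over a nonempty initial segment of this chain. For minimal nodes, $\alpha=\beta=0$.

**Lemma 3.2:** For non-minimal $a$,

$$\sum_{b\in a^-\setminus\{a'\}}N(b)\le\tfrac52\,g(a),\tag{8}$$

$$\frac{2N(a)}{5h}\le\alpha(a)\le\beta(a)\le\ell N(a).\tag{9}$$

*Proof:* A side predecessor $b$ has $N(b)\le2N(a')$, hence $N(b)\le\frac23N(a)$. Since $\ln\frac32>\frac25$, (6) with $S=\{a\}$ gives (8).

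Now let $S$ be the whole main chain. All parts of its partition have size at most $\frac23N(a)$, so $g(S)\ge\frac25N(a)$. As $|S|\le h$, the first inequality of (9) follows. The second holds because initial segments are caps. The third follows from $g(b)\le N(b)\ln(1+\Delta)$, a case of (7). ∎

## IV. THRESHOLDS

Call a type *inner* if it has outgoing arcs, and a *sink* otherwise. We choose main predecessors according to type. After splitting an arc into two parallel arcs if necessary, every inner type $v$ has one *main arc* $v\to v'$ of multiplicity one. Its other arcs are *side arcs*. The size of the scheme at most doubles.

The *main path* of $v$ is $v,v',v'',\dots$. Main paths of different types may merge. Define

$$\mu_v=\min\{\alpha_w: v\text{ lies on the main path of }w\}.$$

For sinks, $\mu_v=0$. For inner types, the definition and (9) give

$$\mu_{v'}\le\mu_v,\qquad \frac{2N_v}{5h}\le\mu_v\le\beta_v.\tag{10}$$

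The plan is to retain at $v$ only the values above $\mu_v$. Values from $v'$ will be inherited, and those from side arcs will be listed afresh. By Lemma 3.1 and (8), the listing has $O(\ell g_v/\mu_v)$ entries. A single ratio $g_v/\mu_v$ can be large, but their sum cannot.

**Lemma 4.1 (averaging):** $\displaystyle\sum_{v\text{ inner}}\frac{g_v}{\mu_v}\le r$.

*Proof:* Order the types by increasing $\alpha$, breaking ties in a fixed way. Assign each inner type $v$ to the first type $w$ whose main path contains $v$. Then $\mu_v=\alpha_w$.

Suppose that $v$ is assigned to $w$, and that $x$ lies on the main path from $w$ to $v$. Every main path through $x$ contains $v$, and the main path of $w$ contains $x$. Hence $x$ is also assigned to $w$.

The types assigned to $w$, if any, thus form an initial segment $I_w$ of its main path. By the definition of $\alpha_w$,

$$\sum_{v\in I_w}\frac{g_v}{\mu_v}=\frac1{\alpha_w}\sum_{v\in I_w}g_v\le|I_w|.$$

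The sets $I_w$ partition the inner types, so summation completes the proof. ∎

**Proposition 4.1:** Fix $\theta\in(0,1]$. Then

$$\sum_{\text{side arcs }v\to u}|C(u,\theta\mu_v)|=O(r\ell).$$

For each inner $v$, the multiset $\nu_v^-$ has $O(h\ell)$ members above $\theta\mu_v$, counted with repetitions.

*Proof:* For any arc $v\to u$, (10) gives $N_u/\mu_v\le5h/2$. By Lemma 3.1,

$$|C(u,\theta\mu_v)|=O(\ell N_u/\mu_v).$$

Summing over side arcs and applying (8) and Lemma 4.1 proves the first claim. Summing over all arcs from $v$, with multiplicities, gives $O(\ell N_v/\mu_v)=O(h\ell)$. ∎

## V. THE SUBROUTINE AND THE ALGORITHM

A *table* stores a multiset as distinct keys $x$ with integer weights $w$. We keep it in an AVL tree, each vertex of which also records the sums of $w$, $wx$ and $we^{-x}$ over its subtree. Updates copy the vertices they would alter, so earlier tables remain available [8]. All keys will be brackets of types, so there are at most $r$ of them. Adding weight at a key, or splitting a table at a value, then costs $O(\log r)$ operations.

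Suppose that thresholds $\tau_v$ are given, with $\tau_v=0$ for sinks and

$$\tau_{v'}\le\tau_v\le\beta_v\quad\text{for inner }v.\tag{11}$$

We compute $\beta_v$, $Z_v$ and the table $D_v$ of the members of $\nu_v$ exceeding $\tau_v$. For a sink, $\beta_v=0$, $Z_v=1$ and $D_v$ is empty. An inner type $v$ is processed after all types below it, by the following subroutine.

1. Take $D_{v'}$ and discard the keys not exceeding $\tau_v$.
2. Enumerate, depth first, the paths in the scheme which leave $v$ by a side arc and whose types after $v$ all have bracket greater than $\tau_v$. For each path, add the least of these brackets to the table, with weight equal to the product of the multiplicities along the path.
3. Set $\beta_v$ equal to the zero of $f(\lambda)=g_v-\lambda+\sum w(x-\lambda)_+$, where the sum runs over the table.
4. Remove the keys above $\beta_v$. Let $W$ and $E$ be their sums of $w$ and $we^{-x}$. If $\beta_v>\tau_v$, add weight $W+1$ at $\beta_v$. The result is $D_v$. Compute $Z_v$ from (5), using $d_v=(W+1)e^{-\beta_v}-E$.
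5. Sort the arcs from $v$ by decreasing bracket of their heads.

To verify the subroutine, assume that all earlier calls were correct. Since $\tau_{v'}\le\tau_v$, Step 1 gives exactly the part of $\nu_{v'}$ above $\tau_v$. Step 2 adds the corresponding parts for the side predecessors. The table then holds the part of $\nu_v^-$ above $\tau_v$, so $f$ agrees with (4) on $[\tau_v,\infty)$. This interval contains the true bracket, which is therefore the zero of $f$. All values that must be lowered are present, so Step 4 is also correct.

Steps 1, 3 and 4 cost $O(\log r)$, apart from the sum over arcs in (5). For Step 3, note that a key $x$ exceeds the zero exactly when $f(x)<0$. During one descent of the search tree, the stored sums give $f(x)$ in constant time at each key met. This identifies the keys above the zero, which equals $(g_v+\sum wx)/(1+\sum w)$ with sums over those keys.

In Step 2, a side arc $v\to u$ begins at most $|C(u,\tau_v)|$ paths. By Step 5 of the earlier calls, the search for extensions of a path can stop at the first unsuccessful arc. Each path thus costs $O(\log r)$, including its insertion. A complete pass over the scheme costs

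$$O\Bigl(m\log m+\log r\sum_{\text{side arcs }v\to u}|C(u,\tau_v)|\Bigr).\tag{12}$$

The full algorithm has four stages.

- Compute $N_v$ and $g_v$, and choose the main arcs.
- Make one pass with $\tau=0$, ignoring side arcs but retaining the numbers $g_v$. Caps are now initial segments of main chains. As (4) holds for arbitrary data, this pass returns the numbers $\alpha_v$, at cost $O(m\log m)$.
- Working from the root, compute $\mu_v$ as the minimum of $\alpha_v$ and all $\mu_w$ with $w'=v$.
- Make a pass over the whole scheme with $\tau=\mu$. This is allowed by (10). By (12) and Proposition 4.1, the cost is $O(m\log m+r\ell\log r)$.

It remains to count the nodes carrying each probability. Replace $e^{-x}$ in the last pass by an arbitrary function $\psi(x)$, evaluated once at each $\beta_v$. No comparison is affected, and the pass returns $\sum_{x\in\nu_\rho}\psi(x)$ in place of $Z_\rho$. The numbers $\psi(\beta_v)$ enter only through additions, subtractions and multiplications by numbers independent of $\psi$. The output is therefore a linear form $\sum_vc_v\psi(\beta_v)$.

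Propagating coefficients backwards through these operations gives all $c_v$ at proportional cost [9]. Since $\psi$ is arbitrary, the multiplicity of $x$ in $\nu_\rho$ is $\sum_{\beta_v=x}c_v$. Together with Proposition 2.1, this proves our main result.

**Theorem 5.1:** Let a co-tree be given by a scheme of size $m$ with $r$ types. With

$$O\bigl(m\log m+r\log r\,\ln(1+3h\Delta)\bigr)$$

unit-cost operations one can determine exactly:

(i) for every type $v$, the bracket $\beta_v$ and the minimax redundancy $\ln Z_v$ of $\Lambda_v$;

(ii) the distinct values of $P^*$, at most $r$ in number, and the number of nodes taking each value.

Thereafter $\kappa^*(a)$, $P^*(a)$ and the activity of a node $a$ are obtained in $O(h)$ operations from the path of types leading to $a$. Indeed, $\kappa^*(a)$ is $\ln Z_\rho$ plus the least bracket on this path.

## VI. FINITE PRECISION

The integers $N_v$ may be exponentially large, so one may ask whether the gain depends on unit-cost arithmetic with long numbers. For numerical purposes it does not.

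**Theorem 6.1:** Let $L\ge1$. One can compute numbers $\hat\beta_v$ and $\hat R$ with

$$|\hat\beta_v-\beta_v|\le2^{-L}\beta_v,\qquad|\hat R-R_{\min}|\le2^{-L},$$

within the operation count (1), using floating-point numbers of $O(L+\log(m\Delta))$ bits.

*Proof:* Let $p=\lceil L+A\log(m\Delta)\rceil$ for a large constant $A$, and put $\eta=2^{-p}$. Call an error *small* if it is at most $\eta(m\Delta)^{O(1)}$, with exponent independent of $A$.

*Data.* Since $\ln n\le h\ln(1+\Delta)$, mantissas and exponents of $O(p)$ bits suffice to compute $\hat N_v$ with relative error at most $\eta$, and $\hat g_v\ge0$ with $|\hat g_v-g_v|\le\eta N_v$. We take $\hat g_v=0$ for sinks. Otherwise we take $\hat g_v$ to be an integer multiple of a power of two of order $\eta N_v$. Monotone rounding ensures $\hat N_u\le\hat N_v$ along arcs. Choosing main arcs by largest $\hat N$ meets the requirement of Section III.

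*Propagation of errors.* Consider recursion (4) with data $\hat g$, each zero being rounded to $p$ significant bits. The zero of (4) equals

$$\max_J\frac{g_v+\sum_{x\in J}x}{1+|J|},$$

where $J$ ranges over submultisets of $\nu_v^-$. Relative errors at most $\varepsilon$ in the $x$ therefore cause relative error at most $\varepsilon$ in the zero. Replacing $g_v$ by $\hat g_v$ moves it by at most $\eta N_v\le3h\eta\alpha_v$, by (9). Induction over at most $h$ levels gives relative error $O(h^2\eta)$ in every $\hat\beta_v$. The same argument applies to $\hat\alpha_v$.

*Thresholds.* For inner types, use $\tau_v=\hat N_v/(4h)$ in the first pass. In the second use $\tau_v=\hat\mu_v/2$, where $\hat\mu$ is formed from $\hat\alpha$. By (9) and (10), condition (11) holds for the zeros both before and after rounding. The subroutine thus reproduces the rounded recursion.

In the second pass, a computed value above $\tau_v$ corresponds to a true value above $\mu_v/4$. Proposition 4.1 with $\theta=\frac14$ gives the operation count, and bounds the total weight of every table by $O(h\ell)$. In the first pass this weight is at most $h$. In both passes, the keys retained at $v$ lie between $N_v/(8h)$ and $2\ell N_v$. Hence the sums of $w$ and $wx$, and the sign tests of Step 3, can be computed exactly with $O(p)$ bits.

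*Redundancy.* Round each exponential to a multiple of $\eta$. A term of the sum defining $d_v$ which is nonzero in either the true or the rounded recursion comes from a true value above $\mu_v/4$. There are $O(h\ell)$ such terms. Since $xe^{-x}\le1$, each has small absolute error, and so has $d_v$. A negative approximation to $d_v$ is replaced by zero.

By (5), $Z_\rho=\sum_vM_vd_v$, where $M_v$ counts the nodes of type $v$. These nodes are pairwise incomparable, so $M_v$ is at most the number of minimal nodes. That number is at most $Z_\rho$, because $\varphi$ vanishes on minimal nodes. The errors in the $d_v$ therefore cause a small relative error in $Z_\rho$. Evaluating (5) adds only nonnegative terms and contributes another small relative error. Taking the logarithm, with $A$ sufficiently large, finishes the proof. ∎

**Remark.** Theorem 6.1 does not decide whether two brackets are equal. For activity we rely, as [1] does, on exact comparisons. Ties do occur. Place a top over three single nodes and three stars with 16, 8 and 4 nodes, a star being a top with only minimal nodes below it. The new top and the top of the largest star both have $g=\beta=64\ln2$. The maximizing cap is thus not unique, and the top of that star is inactive although it belongs to the extended spectrum of [1]. This answers negatively the two corresponding questions in [1, Sec. V].

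## VII. THE CASE OF A SINGLE NODE

The entropy bound is also useful without repetition. Assume that $h$ and $\Delta$ are known, and that $N(b)$, $b^+$ and the list $b^-$ can be looked up for every node $b$. Sizes and predecessor lists are likewise taken as given in [1, Sec. VI].

**Theorem 7.1:** With this access to an arbitrary co-tree, $\varphi(a)=\kappa^*(a)-R_{\min}$ can be determined exactly in $O(h\Delta\ell^4)$ unit-cost operations. The same holds for the activity of $a$ and for any ratio $P^*(a)/P^*(b)$.

*Proof:* By Proposition 2.1 it suffices to find $\varphi(a)$, and we may assume that $a$ is not minimal. Let $K$ be the chain of nodes $c\ge a$ with $N(c)\le3h\ell N(a)$. By (9), all higher nodes have bracket above $\beta(a)$. Hence $\varphi(a)=\min_{c\in K}\beta(c)$.

For $x\notin K$ below the top of $K$, let $c(x)$ be the lowest node of $K$ above $x$. Let $Q$ consist of $K$ and those $x$ for which

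$$|[x,b]|\le5h\ell\,\frac{N(b)}{N(c(x))}\quad\text{whenever }x\le b<c(x).\tag{13}$$

Then $Q$ is a cap of the top of $K$.

Let $S$ be a cap attaining $\beta(c)$ for some $c\in K$. For $b\in S$, the mean of $g$ over $S\cap b^\downarrow$ is at least $\beta(c)$, since otherwise its removal would improve $S$. Lemma 3.1 with $\lambda=2N(c)/(5h)$ gives $|S\cap b^\downarrow|\le5h\ell N(b)/N(c)$. As $c(x)\le c$ for $x\in S\setminus K$, it follows that $S\subseteq Q$. The brackets on $K$ can therefore be computed within $Q$, using the original values of $g$.

To bound $|Q|$, take $u\notin K$ with $u^+=c\in K$, and put $t=5h\ell/N(c)$. Nodes $x\le u$ in $Q$ satisfy $1\le tN(x)\le5h\ell$. For $j\ge0$, consider the class of nodes $x\le u$ with $2^j\le tN(x)<2^{j+1}$. It has at most $tN(u)/2^j$ maximal members. The members below any one of these form a chain, since two incomparable members would together be too large. By (13), fewer than $2^{j+1}$ nodes of such a chain lie in $Q$. There are $O(\ell)$ relevant values of $j$, so

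$$|Q\cap u^\downarrow|=O\bigl(h\ell^2N(u)/N(c)\bigr).$$

For $c=a$, the ratios $N(u)/N(c)$ sum to at most 1. For any other $c\in K$, with immediate predecessor $c_0\in K$, they sum to at most $1-N(c_0)/N(c)\le\ln(N(c)/N(c_0))$. The total over $K$ is at most $1+\ln(3h\ell)=O(\ell)$. Thus $|Q|=O(h\ell^3)$.

Condition (13) is tested during a descent by maintaining the least remaining slack. Finding $Q$ and its values of $g$ therefore costs $O(\Delta|Q|)$. The heap method of Section II finds the brackets in $O(|Q|\log|Q|)=O(\ell|Q|)$ further operations. ∎

For bounded $\Delta$ and $h=O(\log n)$, the cost is $O(\log n\,(\log\log n)^4)$.

## VIII. THE ROLE OF THE MULTIPLICITIES

The bound $O(rm)$ of Section II is independent of the multiplicities, whereas (1) is not. We close by showing that very large multiplicities can simulate arbitrary data, and that the problem then contains a well-studied graph problem.

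**Proposition 8.1:** Fix $q\ge3$. Counting the closed walks of length $q$ in a directed graph with $m$ arcs and no isolated vertices reduces, with $O(m\log m)$ additional unit-cost operations, to $O(\log m)$ computations of all brackets on schemes of size $O(m)$ with $\log\Delta\le m^{O(1)}$.

*Proof:* Number the vertices $1,\dots,s$. Introduce types $(j,i)$ for $0\le j\le q$, with an arc $(j,i)\to(j+1,i')$ for every $j<q$ and every graph arc $i\to i'$.

First allow integer data $y$ in place of $g$, and denote the resulting brackets by $\beta^y$. Put $y_{(q,i)}=i$, $y_{(j,i)}=s+2$ for $0<j<q$, and $y_{(0,i)}=t_i$. For $0\le\lambda\le s+1$, the functions $F$ of the intermediate types are positive. By (3), $F_{(0,i)}=t_i+\Phi_i$ on this interval, where

$$\Phi_i(\lambda)=(\text{an affine function})+\sum_{i'}p(i,i')(i'-\lambda)_+$$

and $p(i,i')$ counts the walks of length $q$ from $i$ to $i'$. Hence

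$$p(i,i)=\Phi_i(i-1)-2\Phi_i(i)+\Phi_i(i+1).$$

These values of $\Phi_i$ are integers of magnitude $m^{O(1)}$. Also, $\beta^y_{(0,i)}\ge\lambda$ exactly when $t_i\ge-\Phi_i(\lambda)$. Simultaneous binary searches on the $t_i$ thus find all the values in $O(\log m)$ rounds, each comparing brackets with integers. Adding a constant to all data shifts all brackets by that constant, so we may assume $1\le y_v\le m^{O(1)}$.

To simulate $y$, add a new sink and an arc of multiplicity $Ky_v$ to it from each old type $v$. Add a root above all types. For the old types, $N_v=Kc_v$ with $1\le c_v\le B$, where $B=m^{O(1)}$ is independent of $K$ and also bounds the sizes of the original co-trees. With sums over the old arcs,

$$g_v=K\ln K\,(y_v+1/K)+K\Bigl(c_v\ln c_v-\sum_{v\to u}c_u\ln c_u\Bigr).$$

The last parenthesis lies in $[0,B\ln B]$. By $O(\log m)$ squarings we obtain an integer $K$ with $2B^3\le\ln K\le4B^3$. Then $0\le g_v/(K\ln K)-y_v<1/B$.

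The new minimal nodes have $g=0$ and can be omitted from caps. Therefore $0\le\beta_v/(K\ln K)-\beta_v^y<1/B$. Since $\beta^y_v$ is a fraction with denominator at most $B$, an integer $\lambda$ satisfies $\beta_v^y\ge\lambda$ exactly when $\beta_v\ge\lambda K\ln K$. ∎

Suppose that all brackets could be found with $O(m^{2-\varepsilon})$ operations regardless of the multiplicities, for some $0<\varepsilon<1$. Colour coding [10] would then give a randomized algorithm detecting directed $q$-cycles with $O(m^{2-\varepsilon}\log m)$ operations for every fixed $q$. The cycle hypothesis of fine-grained complexity, cf. [11], excludes such a bound. That hypothesis is normally stated for the word RAM and would be needed here for unit-cost real arithmetic. Proposition 8.1 is thus conditional evidence that the dependence on $\Delta$ cannot be dropped. Whether $O(m\log m)$ operations suffice for bounded multiplicities remains open.
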